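\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\dt}{\delta}
\newcommand{\sig}{\sigma}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Algebraic Degree of Factorable Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an optimization problem in $n$ variables with $m$ active constraints, and suppose that the objective and the constraints can be evaluated with $L$ multiplications, linear operations being free. We determine the largest algebraic degree of such a problem for all $n,m,L$, and we show that it is attained by problems whose critical points are all real. Read as a lower bound for $L$, the formula gives optimal leading constants in the lower bounds of Baur--Strassen and Ben-Or. As special cases, the power sum $x_1^d+\cdots+x_n^d$ has nonscalar complexity $(1+o(1))\,n\log_2 d$ as $d\to\infty$, and the middle elementary symmetric polynomial has nonscalar complexity $(1+o(1))\,n\log_2 n$.
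\end{abstract}

\keywords{algebraic degree, factorable programming, straight-line program, real critical point, nonscalar complexity, algebraic computation tree}

\maketitle

\section{Introduction}

Consider a problem of the form
\begin{equation}\label{POP}
\left\{\begin{array}{rl}
\underset{x\in\re^n}{\min} & \quad f_0(x)\\
s.t. & \quad f_i(x)=0,\ i=1,\ldots,m,
\end{array}\right.
\end{equation}
where $n\ge1$ and $0\le m\le n$. Inequality constraints are covered by keeping the active ones. The algebraic degree of \eqref{POP} counts its complex critical points, and measures the difficulty of solving it exactly. Nie and Ranestad \cite{NR} computed it for generic polynomials of given degrees. A solver, however, often receives the $f_i$ in \emph{factorable} form \cite{McC}, that is, as a sequence of arithmetic operations
\begin{equation}\label{SLP}
y_j=u_jv_j \quad\mbox{or}\quad y_j=u_j/v_j,\qquad j=1,\ldots,L.
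\end{equation}
Here $u_j,v_j$ are affine functions of $(x,y_1,\ldots,y_{j-1})$, and each $f_i$ is an affine function of $(x,y_1,\ldots,y_L)$. The least possible $L$, with complex coefficients allowed, is the \emph{nonscalar complexity} $L(f)$ of $f=(f_0,\ldots,f_m)$; see \cite{BCS}. We ask how the cost of evaluating a problem limits the difficulty of solving it: \emph{how large can the algebraic degree be for a given $L$?} We first recall what existing results give.

When $m=n$, one only counts feasible points. Strassen's degree bound \cite{St} says that at most $2^L$ of them are isolated, and repeated squaring attains this number.

When $m=0$, one counts zeros of $\nabla f_0$. Baur and Strassen \cite{BS} proved that $L(f_0,\nabla f_0)\le 3L(f_0)$, so there are at most $8^L$ isolated critical points. This gives their lower bound
\begin{equation}\label{BSbound}
L(x_1^d+\cdots+x_n^d)\ \ge\ \tfrac13\, n\log(d-1),
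\end{equation}
which is asymptotically one third of the upper bound. All logarithms are to base $2$.

For any $m$, one may treat the $y_j$ as variables. Then \eqref{POP} has a linear objective and $L$ quadratic constraints, and the formula of \cite{NR} takes the value
\begin{equation}\label{NRbound}
2^L\binom{L+n-m-1}{n-m}.
\end{equation}
This overcounts in general, since the constraints \eqref{SLP} are triangular and their quadratic parts have rank at most two. Degree formulas are also known for semidefinite programming \cite{NRS}, for prescribed multidegrees or Newton polytopes \cite{Ro,LMR}, and for certain parametrized varieties \cite{LO}. We have not found the question above in the literature.

In this paper we answer it exactly. With $L$ multiplications, the largest number of isolated critical points of \eqref{POP} is
\begin{equation}\label{main}
\dt_{n,0}(L)=\sum_{k=1}^L\binom Lk\binom{2k-1}{n-1},\qquad
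\dt_{n,m}(L)=\sum_{k=0}^L\binom Lk\binom{2k}{n-m}\quad(m\ge1).
\end{equation}
The maximum is the same whether one counts complex or real critical points. Divisions do not increase it for $m\ge1$, and we give the complex maximum with divisions for $m=0$. For instance, $\dt_{10,0}(10)=658305$, while \eqref{NRbound} gives $94595072$. The complex count rests on the sectional degrees of affine varieties studied in \cite{STV,MRWW}. The real problems are constructed explicitly, one multiplication at a time.

The numbers \eqref{main} are at most $2^LL^{n-m}/(n-m)!$. Thus, when $L$ is large compared with $n$, a critical point costs asymptotically no more than a feasible point does in Strassen's bound. This removes the factor $1/3$ from \eqref{BSbound} as $d\to\infty$. It determines the asymptotic complexity of single elementary symmetric polynomials, found in \cite{BS} up to a constant factor. It also raises the leading constant $1/\log 6$ in Ben-Or's bound for computation trees \cite{BO} to the optimal value $1$. To our knowledge these constants are new, although a cruder count such as \eqref{NRbound} would suffice for them. The closest use of critical equations with multipliers in complexity theory is in the lower bounds for determinantal complexity of Sheshadri \cite{Sh} and of Kumar and Volk \cite{KV}.

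We say that a property holds for \emph{generic} data if it holds on a nonempty Zariski open set. We write $[t^k]F$ for the coefficient of $t^k$ in a power series $F$.

Section~2 proves the degree formula and shows that it is attained over the reals. Section~3 applies it to power sums, elementary symmetric polynomials, computation trees and $p$-th order cone constraints.

\section{A general formula for the degree}

Let $f=(f_0,\ldots,f_m)$ be rational functions on $\cpx^n$. Where they are all regular, define
\[
\Phi_f(x,\lambda)=\Big(\nabla f_0(x)+\sum_{i=1}^m\lambda_i\nabla f_i(x),\ f_1(x),\ldots,f_m(x)\Big)\in\cpx^n\times\cpx^m .
\]
The zeros of $\Phi_f$ are the Karush--Kuhn--Tucker (KKT) points, or critical points, of \eqref{POP}. A zero is \emph{nondegenerate} if the Jacobian of $\Phi_f$ is nonsingular there. The fiber over $(c,b)$ consists of the critical points of the problem with objective $f_0-c^Tx$ and constraints $f_i=b_i$. We define the \emph{algebraic degree} $\dt(f)$ to be the number of points in a generic fiber. A generic fiber consists of nondegenerate points, and it avoids any given proper subvariety.

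It costs nothing to allow more general operations than \eqref{SLP}. A \emph{gate} is either a polynomial $g(u_1,\ldots,u_r)$ or the quotient $u_1/u_2$. Its \emph{graph} $\Gamma\subset\cpx^{r+1}$ is the hypersurface $w=g(u)$, respectively $wu_2=u_1$. A program with gates $g_1,\ldots,g_L$ obtains $y_j$ by applying $g_j$ to affine functions of $(x,y_1,\ldots,y_{j-1})$, and outputs affine functions $f_0,\ldots,f_m$ of $(x,y_1,\ldots,y_L)$. The coefficients of all these affine functions form a vector $\theta$, and we write $f^\theta$ for the output. We always assume that no divisor is the zero function.

\begin{prop}\label{prop:semi}
\begin{itemize}
\item[(i)] Every fiber of $\Phi_f$ has at most $\dt(f)$ isolated points.
\item[(ii)] For fixed gates, $\dt(f^\theta)\ge\dt(f^{\theta_0})$ for all $\theta$ sufficiently close to $\theta_0$.
\end{itemize}
\end{prop}

\begin{proof}
(i) A holomorphic map between manifolds of equal dimension is open at an isolated point of a fiber. So a nearby generic fiber has a point close to each isolated point.

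(ii) Take a generic fiber for $\theta_0$. Its points are nondegenerate, and no divisor of the program vanishes at them. By the implicit function theorem they persist for $\theta$ near $\theta_0$. Now apply (i).
\end{proof}

Let $X\subset\cpx^N$ be a closed subvariety of pure dimension $d$. Let $s_i(X)$ be the number of critical points of a generic linear function on the smooth part of the intersection of $X$ with $i$ generic affine hyperplanes. Put
\[
P_X(t)=\sum_{k=0}^d s_{d-k}(X)\,t^k .
\]
This polynomial is unchanged by affine embeddings of $\cpx^N$. We use three facts, of which the first is immediate from the definition.
\begin{itemize}
\item[(A)] If $E$ is a generic affine subspace of codimension $j\le d$, then $P_{X\cap E}$ is the truncation of $P_X$ to degree $d-j$.
\item[(B)] If $X$ is smooth, then $P_X(-1)$ is the Euler characteristic $\chi(X)$ \cite[Theorem~3.4]{STV}.
\item[(C)] Let $X$ be irreducible, and let $T^*_X\subset\cpx^N\times\cpx^N$ be the closure of the set of pairs $(z,\xi)$ with $z$ a smooth point of $X$ and $\xi$ vanishing on $T_zX$. Then the closure of $T_X^*$ in $\P^N\times\P^N$ has class $\sum_i s_i(X)[\P^i\times\P^{N-i}]$ \cite[Theorem~1.4]{MRWW}.
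\end{itemize}
Neither (B) nor (C) makes any assumption at infinity. This matters here, because the varieties defined by programs are not transversal to the hyperplane at infinity.

\begin{prop}\label{prop:prod}
For irreducible closed $X\subset\cpx^N$ and $Y\subset\cpx^{N'}$ we have $P_{X\times Y}=P_XP_Y$.
\end{prop}

\begin{proof}
We use the standard properties of multidegrees \cite[Chapter~8]{MS}. Let $Z_X\subset\cpx^{N+1}\times\cpx^N$ be the closure of
\[
\{((z_0,z_0z),\xi):\ z_0\ne0,\ (z,\xi)\in T_X^*\}.
\]
It is irreducible, and it is stable under scaling either factor, because $T_X^*$ is stable under scaling $\xi$. The double cone over the closure of $T_X^*$ in $\P^N\times\P^N$ is $Z_X\times\cpx$. So by (C) the multidegree of $Z_X$ is $\sum_i s_i(X)\,\sig^{N-i}\tau^i$. Define $Z_Y$ in the same way, with homogenizing variable $z_0'$.

The multidegree of $Z_X\times Z_Y$ is the product of the two multidegrees. The homogeneous linear form $z_0-z_0'$ is a nonzerodivisor on this irreducible variety. Hence the section by $z_0=z_0'$, regarded as a subscheme of that hyperplane, has the same multidegree. Where $z_0\neq0$, the section is reduced and equals $Z_{X\times Y}$, since $T^*_{X\times Y}=T_X^*\times T_Y^*$. The locus $z_0=z_0'=0$ has codimension two in $Z_X\times Z_Y$, so it contains no top-dimensional component of the section. Therefore $s_k(X\times Y)=\sum_{i+j=k}s_i(X)s_j(Y)$.
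\end{proof}

\begin{theorem}\label{thm:deg}
Fix gates $g_1,\ldots,g_L$ with graphs $\Gamma_1,\ldots,\Gamma_L$, and let $J$ be the set of indices of the quotient gates. Put $Q_j=P_{\Gamma_1}\cdots P_{\Gamma_j}$ and $Q_0=1$. For generic $\theta$,
\[
\dt(f^\theta)=
\begin{cases}
[t^{n-m}]\,Q_L, & 1\le m\le n,\\[4pt]
[t^{n-1}]\Big(\dfrac{Q_L-1}{1+t}+\displaystyle\sum_{j\in J}Q_{j-1}\Big), & m=0.
\end{cases}
\]
For every $\theta$, this number bounds $\dt(f^\theta)$ and the number of isolated critical points.
\end{theorem}

\begin{proof}
The last statement follows from the first by Proposition~\ref{prop:semi}. So let $\theta$ be generic. Put $X_0=\cpx^n$ and
\[
X_j=\{(z,w)\in X_{j-1}\times\cpx:\ (\ell(z),w)\in\Gamma_j\}\subset\cpx^{n+j},
\]
where $\ell=(\ell_1,\ldots,\ell_r)$ are the affine arguments of $g_j$.

We first show by induction that $X_j$ is smooth and irreducible, and that its projection to $X_{j-1}$ is birational. For a polynomial gate the projection is an isomorphism. For a quotient gate, let
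\[
H=X_{j-1}\cap\{\ell_2=0\},\qquad H'=H\cap\{\ell_1=0\}.
\]
By Bertini's theorem these sections are transversal, and $H'$ is empty if $n=1$. The hypersurface $X_j=\{w\ell_2=\ell_1\}$ is a graph over $X_{j-1}\setminus H$. Its part over $H$ is $H'\times\cpx$, which has dimension less than $n$ and so contains no component. Along this part $X_j$ is smooth, because $d\ell_1,d\ell_2$ are independent on $X_{j-1}$ along $H'$. This completes the induction. For a quotient gate, (A) and (B) also give
\begin{equation}\label{chi}
\chi(X_j)-\chi(X_{j-1})=\chi(H')-\chi(H)=(-1)^n[t^{n-1}]P_{X_{j-1}}.
\end{equation}

Next, for either kind of gate, cut $X_j$ with a generic hyperplane $w=\ell_0(z)$. The result is affinely isomorphic to
\[
(X_{j-1}\times\Gamma_j)\cap\{(z,u,w):\ u=\ell(z),\ w=\ell_0(z)\}.
\]
The product has dimension $n+r$. The second set is the graph of a generic affine map, so it is a generic affine subspace of codimension $r+1$. By (A) and Proposition~\ref{prop:prod}, we get $P_{X_j}\equiv P_{X_{j-1}}P_{\Gamma_j}$ modulo $t^n$. Since $P_{X_0}=1$,
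\begin{equation}\label{cong}
P_{X_j}\equiv Q_j \pmod{t^n}.
\end{equation}

Let $X=X_L$. For $m\ge1$, \eqref{cong} gives $s_m(X)=[t^{n-m}]Q_L$. By (B), the quotient $(P_X-\chi(X))/(1+t)$ is a polynomial, and its coefficient of $t^{n-1}$ is $s_0(X)$. Hence
\[
s_0(X)=[t^{n-1}]\frac{Q_L-\chi(X)}{1+t}=[t^{n-1}]\frac{Q_L-1}{1+t}+(-1)^n(\chi(X)-1).
\]
By \eqref{chi} and \eqref{cong}, the last term is $\sum_{j\in J}[t^{n-1}]Q_{j-1}$.

It remains to see that $\dt(f^\theta)=s_m(X)$. The outputs $f_i$ are generic affine functions on $X$, and they remain so after a generic perturbation by $(c,b)$. Thus $\dt(f^\theta)$ counts those of the $s_m(X)$ critical points that lie in the dense open set $X^\circ\subset X$ where no divisor vanishes. The triples $(z,\lambda,f)$ satisfying the KKT equations on $X$ form a vector bundle over $X\times\cpx^m$, whose total dimension is that of the space of outputs $f$. Its part over $X\setminus X^\circ$ has smaller dimension. So for generic outputs all critical points lie in $X^\circ$.
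\end{proof}

The graphs of the product and of the quotient are both the surface $w=uv$, up to a permutation of coordinates. It has degree two. A generic linear function has two critical points on a generic plane section, which is a hyperbola, and one on the surface itself. So for the programs \eqref{SLP},
\[
Q_L=(2+2t+t^2)^L=\sum_{k=0}^L\binom Lk(1+t)^{2k},\qquad
\sum_{j=1}^LQ_{j-1}=\frac{Q_L-1}{(1+t)^2}.
\]

\begin{corollary}\label{cor:max}
The largest algebraic degree of a problem computed with $L$ multiplications is the number $\dt_{n,m}(L)$ in \eqref{main}. With $L$ multiplications or divisions, it is $\dt_{n,m}(L)$ for $m\ge1$, and
\[
\dt_{n,0}(L)+\sum_{k=1}^L\binom Lk\binom{2k-2}{n-1}
\]
for $m=0$. In all cases,
\begin{equation}\label{unif}
\dt(f)\le[t^{n-m}](2+2t+t^2)^L\le\min\Big\{5^L,\ \frac{2^LL^{n-m}}{(n-m)!}\Big\}.
\end{equation}
\end{corollary}

\begin{proof}
The maxima are read off from Theorem~\ref{thm:deg}. For $m=0$, the first inequality in \eqref{unif} follows from $\binom{2k-1}{n-1}+\binom{2k-2}{n-1}\le\binom{2k}{n}$. The second holds because $Q_L(1)=5^L$, and because $2+2t+t^2$ is coefficientwise at most $2e^t$.
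\end{proof}

\begin{remark}
For the gate $u_1^2+\cdots+u_r^2$, the same reasoning gives $P_\Gamma=2(1+t+\cdots+t^{r-1})+t^r$. Let $m\ge1$. Then $L$ squarings give the degree $2^{L-n+m}\binom{L}{n-m}$. For $r\ge n$ we get exactly \eqref{NRbound}. So for $m\geq1$ it is the rank of a product, and not the triangular form of the program, that lowers the degree.
\end{remark}

We now show that passing to complex numbers has lost nothing.

\begin{theorem}\label{thm:real}
For all $n\ge1$, $0\le m\le n$ and $L\ge0$, there is a program with real coefficients and $L$ multiplications for which \eqref{POP} has $\dt_{n,m}(L)$ real nondegenerate critical points.
\end{theorem}

\begin{proof}
We treat all $m$ at once. Let $\ell=(\ell_1,\ell_2,\ldots)$ be a sequence of real polynomials in $x$, only finitely many of them nonzero. For $i\ge0$, an \emph{$i$-point} of $\ell$ is a nonsingular solution $(x,\mu)\in\re^n\times\P^i(\re)$ of the square system
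\begin{equation}\label{ipoint}
\ell_1=\cdots=\ell_i=0,\qquad \mu_1\nabla\ell_1+\cdots+\mu_{i+1}\nabla\ell_{i+1}=0 .
\end{equation}
Nonsingularity forces $\nabla\ell_1,\ldots,\nabla\ell_i$ to be independent. Hence $i\le n$ and $\mu_{i+1}\ne0$, and the $i$-points are the real nondegenerate critical points of $\ell_{i+1}$ subject to $\ell_1=\cdots=\ell_i=0$. Let $\nu_i$ be their number.

We claim that one real multiplication and some linear operations turn $\ell$ into a sequence $\ell'$ with
\begin{equation}\label{rec}
\nu_0'\ge\nu_0+\nu_1+\nu_2,\qquad \nu_i'\ge2\nu_i+2\nu_{i+1}+\nu_{i+2}\quad(i\ge1).
\end{equation}
The numbers $\dt_{n,i}(L)$, which vanish for $i>n$, satisfy \eqref{rec} with equality as $L$ increases by one, because $Q_{L+1}-Q_L=(1+t)^2Q_L$. The sequence $(x_1,\ldots,x_n,1,0,\ldots)$ has $\nu_i=\dt_{n,i}(0)$. So the claim, together with the upper bound, proves the theorem.

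Add small constants to $\ell_1,\ldots,\ell_{n+1}$ so that $0$ is a regular value of $(\ell_1,\ldots,\ell_{i+1})$ for every $i\le n$. This is possible by Sard's theorem, and it decreases no $\nu_i$. Then
\begin{equation}\label{nonzero}
\ell_{i+1}\ne0\quad\mbox{at every $i$-point.}
\end{equation}
For small $\eps>0$ and $k\ge1$ put
\[
h_k=\ell_k-\eps^4\ell_{k+2},\qquad
G_k=\ell_k^2-\eps^4\ell_{k+1}^2+\eps\sum_{j\ge0}(-\eps^4)^jh_{k+j},
\]
and let $\ell'=(G_1,h_1,h_2,\ldots)$. This needs only the product $(\ell_1+\eps^2\ell_2)(\ell_1-\eps^2\ell_2)$. The definitions give
\begin{equation}\label{tele}
G_k=h_k\,(h_k+2\eps^4\ell_{k+2}+\eps)-\eps^4G_{k+1}.
\end{equation}

Fix $1\le i\le n$, and write $A=h_i$, $B=\ell_{i+1}$, $C=\ell_{i+2}$, $D=\ell_{i+3}$. For some polynomial $R$ in $(x,\eps)$ we have
\begin{align*}
G_{i+1}&=B^2+\eps B-\eps^4C^2-\eps^5(C+D)+\eps^9R,\\
G_i&=A(A+2\eps^4C+\eps)-\eps^4G_{i+1}.
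\end{align*}
Thus $\nabla G_i$ is a multiple of $\nabla A$ minus $\eps^4\omega$, where
\[
\omega=(2B+\eps)\nabla B-(2A+2\eps^4C+\eps^5)\nabla C-\eps^5\nabla D+\eps^9\nabla R .
\]
By \eqref{tele}, $G_1\equiv(-\eps^4)^{i-1}G_i$ modulo the ideal $(h_1,\ldots,h_{i-1})$. Consider \eqref{ipoint} for $\ell'$ in the chart where the multiplier of $\nabla G_1$ is nonzero. After an invertible change of the multipliers, it is equivalent to
\begin{equation}\label{newsys}
h_1=\cdots=h_{i-1}=0,\qquad G_i=0,\qquad \sum_{k=1}^i\mu_k\nabla h_k+\omega=0 .
\end{equation}

We find solutions of \eqref{newsys} at four scales, given by the rows of the following table.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|l|l|l|c}
&\mbox{new equations}&\mbox{limit of }G_i&\mbox{limit of }\omega&\alpha\\ \hline
1&A=\eps\alpha&G_i/\eps^2\to\alpha^2+\alpha&\omega\to2B\nabla B&0,-1\\ \hline
2&A=\eps\alpha,\ 2B+\eps=\eps\beta&G_i/\eps^2\to\alpha^2+\alpha&\omega/\eps\to\beta\nabla B-2\alpha\nabla C&-1\\ \hline
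3&A=\eps^5\alpha,\ 2B+\eps=\eps^4\beta&G_i/\eps^6\to\alpha+\frac14&\omega/\eps^4\to\beta\nabla B-2C\nabla C&-\frac14\\ \hline
4&A=\eps^5\alpha,\ 2B+\eps=\eps^5\beta,&G_i/\eps^6\to\alpha+\frac14&\omega/\eps^5\to\beta\nabla B-\nabla D&-\frac14\\
&C=\eps\gamma&&\qquad{}-(2\alpha+2\gamma+1)\nabla C&
\end{array}
\]
In each row, adjoin the new equations together with the new unknowns $\alpha,\beta,\gamma$ that occur in them. Substitute these equations into $G_i$ and into the scalar coefficients of $\omega$. Divide by the indicated powers of $\eps$, and rescale the $\mu_k$ by the same power as $\omega$. The result is a square system which is polynomial in $\eps$, and which is equivalent to \eqref{newsys} for $\eps\ne0$. Rows 3 and 4 use the identity $4(B^2+\eps B)=(2B+\eps)^2-\eps^2$.

Now set $\eps=0$, so that $h_k=\ell_k$. The listed values of $\alpha$ are simple roots of the limit of $G_i$. The new equations become $\ell_i=0$, $\ell_{i+1}=0$ and $\ell_{i+2}=0$, as far as they are present. In the four rows, the remaining system is therefore \eqref{ipoint} for $\ell$, with index $j=i,\ i+1,\ i+1,\ i+2$ respectively. The last multiplier is $2B,\ 2,\ -2C,\ -1$ respectively, and the other multipliers are free unknowns. By \eqref{nonzero}, the last multiplier is nonzero at every $j$-point. Hence each $j$-point and each listed $\alpha$ give a nonsingular real solution at $\eps=0$. By the implicit function theorem, it continues to a nonsingular real solution for small $\eps>0$.

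These solutions are distinct. Indeed, the limit of $x$ satisfies $B\ne0$ in row 1, $B=0\ne C$ in rows 2 and 3, and $B=C=0$ in row 4. Moreover, the limit of $A/\eps$ separates the two families in row 1, and it separates row 2 from row 3. This proves \eqref{rec} for $i\ge1$.

For $i=0$, the equation $\nabla G_1=0$ is $\omega=0$ with $A=0$. Use rows 1, 3 and 4 with $\alpha=0$, omitting the equations for $A$ and $G_i$. They give $\nu_0+\nu_1+\nu_2$ solutions.
\end{proof}

After a small generic real perturbation by $(c,b)$, the problems of Theorem~\ref{thm:real} have no other complex critical points. We do not decide whether the larger maximum for $m=0$ with divisions is also attained over $\re$.

\begin{exm}
The first values of $\dt_{n,0}(L)$ are as follows.
\[
\begin{array}{c|ccccc}
&L=1&L=2&L=3&L=4&L=5\\ \hline
n=1&1&3&7&15&31\\
n=2&1&5&17&49&129\\
n=3&0&3&19&79&271\\
n=4&0&1&13&81&369
\end{array}
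\]
The first row is $2^L-1$, and it is attained by Chebyshev polynomials. The second row is $(L-1)2^L+1$. With $y_1=x_1x_2$, the polynomial
\[
(y_1+1+x_1+x_2)(y_1+1-x_1-x_2)=(x_1^2-1)(x_2^2-1)
\]
takes two multiplications, and it has the five critical points $(0,0)$ and $(\pm1,\pm1)$.
\end{exm}

Finally we solve \eqref{unif} for $L$. For real $D\ge2$ put
\[
\psi(D)=\log D-\log\log D-\log e .
\]

\begin{corollary}\label{cor:low}
If $\dt(f)\ge D^n$ with $D\ge2$, then $L(f)\ge n\,\psi(D)$.
\end{corollary}

\begin{proof}
Let $L=L(f)$. We may assume $L\le n\log D$. For $0<t\le1$, \eqref{unif} gives $(tD)^n\le(2e^t)^L$. Taking $t=1/\log D$, we obtain
\[
n(\log D-\log\log D)\le L+\frac{L\log e}{\log D}\le L+n\log e. \qedhere
\]
\end{proof}

\section{Special cases and lower bounds}

In each case below, the lower bound obtained from the algebraic degree agrees with a classical algorithm in the leading term. All lower bounds allow divisions.

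\subsection{Power sums}

Let $f_0=x_1^d+\cdots+x_n^d$ and $m=0$. The equations $dx_i^{d-1}=c_i$ show that $\dt(f_0)=(d-1)^n$. On the other hand, one $d$-th power can be computed with $(1+o(1))\log d$ multiplications \cite{Br}. Corollary~\ref{cor:low} therefore gives the following.

\begin{theorem}\label{thm:power}
For $d\ge3$ we have $L(x_1^d+\cdots+x_n^d)\ge n\,\psi(d-1)$. Hence, uniformly in $n$,
\[
L(x_1^d+\cdots+x_n^d)=(1+o(1))\,n\log d\qquad(d\to\infty).
\]
\end{theorem}

So computing the powers one by one is asymptotically optimal. For small $d$, the bound $5^L$ in \eqref{unif} already replaces the factor $1/3$ in \eqref{BSbound} by $1/\log5$.

\subsection{Elementary symmetric polynomials}

Let $\sig_k$ be the $k$-th elementary symmetric polynomial in $x_1,\ldots,x_n$. Strassen \cite{St} showed that computing all of them takes $(1+o(1))\,n\log n$ nonscalar operations. It turns out that the middle one alone is asymptotically as expensive.

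\begin{theorem}
Let $\kappa=\min\{k,n-k\}\ge4$. Then, with an absolute implied constant,
\[
n\log\kappa-O(n\log\log\kappa)\ \le\ L(\sig_k)\ \le\ n\log\kappa+5n .
\]
\end{theorem}

\begin{proof}
The upper bound is the usual product tree. The polynomial $\sig_k$ is the coefficient of $t^\kappa$ in $\prod(1+x_it)$ or in $\prod(t+x_i)$. By interpolation, two polynomials of degrees $a$ and $b$ can be multiplied with $a+b+1$ multiplications. Split the factors into $\lceil n/\kappa\rceil$ blocks of size at most $\kappa$. Expanding the blocks along balanced trees costs at most $n\lceil\log\kappa\rceil+n$. Multiplying the results modulo $t^{\kappa+1}$ costs at most $(2\kappa+1)n/\kappa\le3n$.

For the lower bound we may assume that $\kappa$ is large. Put $r=\lceil\kappa/\log\kappa\rceil$, and write $k-1=sr+a$ with $0\le a<r$. Put $q=\lfloor(n-a)/r\rfloor$ and $N=qr$. Since $r\le\kappa-1$, we have $1\le s\le q-1$. Also $n-2r<N\le n-a$. Consider
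\[
F(x_1,\ldots,x_N)=[t^{sr+1}]\prod_{i=1}^N(1-x_it)=\pm\,\sig_{k-a}(x_1,\ldots,x_N).
\]
Let $x$ be any point whose coordinates are the $r$-th roots of unity, each repeated $q$ times. Then $\prod(1-x_it)=(1-t^r)^q$, so
\[
\frac{\partial F}{\partial x_i}=-[t^{sr}]\frac{(1-t^r)^q}{1-x_it}=-\sum_{j=0}^s(-1)^j\binom qj .
\]
Thus all these points lie in one fiber of $\nabla F$. The Hessian of $F$ has zero diagonal, and for $i\ne j$ its entries at $x$ are
\[
[t^{sr-1}]\frac{(1-t^r)^q}{(1-x_it)(1-x_jt)}=
\begin{cases}
0,&x_i\ne x_j,\\
(-1)^{s-1}\binom{q-2}{s-1}\,r/x_i,&x_i=x_j .
\end{cases}
\]
Indeed, the coefficient of $t^{lr-1}$ in $1/((1-x_it)(1-x_jt))$ is $0$ in the first case and $lr/x_i$ in the second, and $\sum_{l=1}^s l(-1)^{s-l}\binom q{s-l}=[t^{s-1}](1-t)^{q-2}$. So the Hessian is block diagonal. Each block is a nonzero multiple of the $q\times q$ matrix with zeros on the diagonal and ones elsewhere, which is invertible because $q\ge2$. The fiber therefore contains at least
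\[
N!/(q!)^r\ge(r/e)^N
\]
nondegenerate points.

Among the remaining $n-N$ variables of $\sig_k$, set $a$ equal to a constant $M$ and the others equal to $0$. After division by $\pm M^a$, the resulting polynomial tends to $F$ as $M\to\infty$. So the nondegenerate points persist for large $M$. They also persist under a small generic change of the substituted constants, which ensures that no divisor in an optimal program for $\sig_k$ becomes the zero function. Proposition~\ref{prop:semi}(i) and Corollary~\ref{cor:low} now give
\[
L(\sig_k)\ge(n-2r)\,\psi(r/e)\ge n\log\kappa-O(n\log\log\kappa). \qedhere
\]
\end{proof}

\subsection{Algebraic computation trees}

An algebraic computation tree \cite{BO} is a finite tree that works on an input $x\in\re^n$. An inner node forms a real affine combination, a product or a quotient of earlier values, or it branches on one of the tests $>0$, $\ge0$, $=0$ applied to an earlier value. No input may cause a division by zero. Each leaf accepts or rejects. The \emph{depth} $h$ is the largest total number of multiplications, divisions and tests on a path.

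Let $b_0(W)$ be the number of connected components of the accepted set $W$. Ben-Or proved that $h\ge\log b_0(W)/\log6-O(n)$. We follow his plan, and count components by the classical method of critical points (cf.\ \cite{Wa}), with \eqref{unif} in place of B\'ezout's bound.

\begin{theorem}
If $W\subset\re^n$ is accepted by a tree of depth $h$, then
\[
b_0(W)\le\frac{2^h(5h+n+1)^n}{n!}.
\]
In particular, if $b_0(W)\ge D^n$ with $D\ge2$, then $h\ge n(\log D-\log\log D-5)$.
\end{theorem}

\begin{proof}
Fix a leaf that is reached by some input. Suppose its path has $L$ multiplications and divisions and $s$ tests. Let $U\subset\re^n$ be the open set where the operations on the path are defined. Let $a_1,\ldots,a_q$, with $q\le h$, be the tested values and the divisors. The inputs reaching the leaf form a union of sets
\[
R_\sig=\{x\in U:\ \operatorname{sign}a_i(x)=\sig_i\mbox{ for all }i\}.
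\]
We bound the total number of components of the nonempty $R_\sig$.

Choose a point in each component, and a simplex $\Delta=\{x_i\ge-M_i,\ \sum x_i\le M_0\}$ containing these points. Choose $\eps_i^\pm>0$ smaller than all nonzero values of $|a_i|$ at these points, and then $0<\eta_i^\pm<\eps_i^\pm$. Let $K_\sig$ be the subset of $U\cap\Delta$ where, for each $i$,
\[
a_i\ge\eps_i^+,\qquad a_i\le-\eps_i^-,\qquad\mbox{or}\qquad-\eta_i^-\le a_i\le\eta_i^+,
\]
according as $\sig_i$ is $1$, $-1$ or $0$. The sets $K_\sig$ are disjoint. They are compact, because the divisors stay away from zero on them. As the $\eta_i^\pm$ decrease to $0$, each $K_\sig$ decreases to a subset of $R_\sig$. A decreasing intersection of compact connected sets is connected. So for small $\eta_i^\pm$, the chosen points lie in different components of $\bigcup K_\sig$.

We can choose the $M_i$, the $\eps_i^\pm$, the $\eta_i^\pm$ and a vector $c\in\re^n$, in this order, so that together they are generic. Minimize $c^Tx$ on each component. At a minimizer, some $m$ of the at most $S=4h+n+1$ inequalities are active. Their right-hand sides are generic, so by Sard's theorem their gradients are independent. Hence $m\le n$ and the KKT condition holds. For each active set, the KKT points form a generic fiber of a map $\Phi_f$ with $L(f)\le L$. By \eqref{unif}, the number of components is at most
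\[
\sum_{m=0}^n\frac{S^m}{m!}\cdot\frac{2^LL^{n-m}}{(n-m)!}=\frac{2^L(S+L)^n}{n!}\le2^{h-s}\,\frac{(5h+n+1)^n}{n!}.
\]
The sum of $2^{-s}$ over the leaves of a binary tree is at most $1$. This proves the first statement.

For the second, we may assume $h\le n\log D$. Then $5h+n+1\le7n\log D$, so $D^n\le2^h(7e\log D)^n$. Finally $\log(7e)<5$.
\end{proof}

\begin{exm}
The set of points of $\re^n$ with pairwise distinct coordinates has $n!\ge(n/e)^n$ components. So deciding whether $n$ real numbers are distinct requires depth $n\log n-O(n\log\log n)$. Sorting decides it with $n\log n+O(n)$ comparisons. Thus multiplications and divisions do not improve even the leading constant.
\end{exm}

\subsection{$p$-th order cone constraints}

Counting components says nothing about a convex set. The algebraic degree of optimization over its boundary still gives a sharp bound.

\begin{theorem}
Let $n\ge2$ and let $p\ge4$ be even. Every computation tree that decides $\|x\|_p\le1$ has a path with at least $n\,\psi(p-1)$ multiplications and divisions, however many tests it uses.
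\end{theorem}

\begin{proof}
Put $g=x_1^p+\cdots+x_n^p-1$. The hypersurface $V=\{g=0\}$ is smooth and irreducible, and its real points are Zariski dense. On the path of each real point of $V$, some tested function vanishes at the point without being identically zero. Otherwise a whole neighborhood of the point would be accepted. The tree is finite, so one nonzero rational function $F$, computed along some path, vanishes on a Zariski dense subset of $V$. Thus $F=g^jG$ with $j\ge1$, where $G$ is regular and nonzero on a dense open set $V^\circ\subset V$.

For generic $c$, the critical points of $c^Tx$ on $V$ lie on the $(p-1)^{n-1}$ lines where $(x_i^{p-1})_i$ is proportional to $c$, and each line carries $p$ of them. They are nondegenerate and lie in $V^\circ$. Near each of them, $F=\phi^j$, where $\phi=gG^{1/j}$ is a local equation of $V$. For small $\eps\ne0$, the critical point moves to a nondegenerate critical point on $\phi=\eps$, which is a sheet of $F=\eps^j$. By Proposition~\ref{prop:semi}(i), $\dt(c^Tx,F)\ge p(p-1)^{n-1}$. Now apply Corollary~\ref{cor:low}.
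\end{proof}

By Theorem~\ref{thm:power}, evaluating $g$ and testing its sign is therefore asymptotically optimal as $p\to\infty$.

\begin{remark}
Proposition~\ref{prop:prod} also gives the exact degrees of the cone programs studied in \cite{NR}. Let $p\ge2$, and take a generic linear objective and generic active constraints
\[
(a_i^Tx+b_i)^p=\sum_{j=1}^{r_i}(C_ix+d_i)_j^p,\qquad r_i\ge2,\quad i=1,\ldots,m .
\]
They define a generic affine section of $\cpx^n\times K_1\times\cdots\times K_m$, where $K_i\subset\cpx^{r_i+1}$ is the cone over a Fermat hypersurface. A generic linear function has no critical point on the smooth part of $K_i$. A generic section of $K_i$ of dimension $k<r_i$ is smooth and transversal to the hyperplane at infinity, so it carries $p(p-1)^k$ critical points. Hence the number of critical points away from the vertices of the cones is
\[
p^m(p-1)^{n-m}\,[t^{n-m}]\prod_{i=1}^m(1+t+\cdots+t^{r_i-1}).
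\]
This equals the upper bound $p^m(p-1)^{n-m}\binom{n-1}{m-1}$ of \cite{NR} if and only if every $r_i>n-m$. The condition $r_1+\cdots+r_m+m>n$, given for sharpness in the arXiv version of \cite{NR}, is not sufficient. For $p=2$, $n=4$ and $m=r_1=r_2=2$, the degree is $4$ and the bound is $12$.
\end{remark}

\end{document}
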